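# The Optimal Rate of LP-Based Methods for Monotone Variational Inequalities over Strongly Convex Sets in Hilbert and $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear subproblems are needed to solve a variational inequality whose operator is monotone and Lipschitz continuous on the whole space, and whose feasible set is strongly convex and contains a known ball. We show that $N$ subproblems yield a feasible point with gap $O(N^{-3})$ in Hilbert space and $O(N^{-4+2/p})$ in $L^p$, $1<p\le2$. In infinite dimension, no deterministic or randomized method achieves a better order. The optimal order is also determined for uniformly convex sets in Hilbert space and in $L^p$, $p\ge2$.

**Keywords:** Banach spaces, variational inequalities, Frank-Wolfe algorithm, gap function, strongly convex sets, oracle complexity

## 1. Introduction

Let $C$ be a bounded, closed and convex subset of a reflexive Banach space $X$, and let $F$ be a monotone operator with values in $X^*$ and Lipschitz constant $L$. We look for a point $x^*\in C$ such that

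$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1}$$

Accuracy is measured by the gap function

$$\phi(x)=\max_{y\in C}\,\langle F(x),x-y\rangle .\tag{2}$$

The set $C$ is accessed through linear subproblems, or LPs. Given a nonzero $v\in X^*$, an LP returns a point $y(v)$ that attains $\sigma(v)=\max_{y\in C}\langle v,y\rangle$.

Zhu and Marcotte [19] analyzed the Frank-Wolfe iteration

$$x^{k+1}=x^k+t_k\big(y(-F(x^k))-x^k\big)\tag{3}$$

as a descent method for $\phi$. They obtained $\phi(x^k)=O(1/k)$ when $F'$ and the mapping $x\mapsto y(-F(x))$ are Lipschitz continuous, and they named strongly convex sets as the natural case in which this mapping is single-valued. Even on such sets, however, the mapping is singular at the zeros of $F$, and (3) can be as slow as $k^{-1/2}$ for every stepsize rule (Section 3.1).

Later work gives a geometric rate for saddle point problems on strongly convex sets when the gradients stay away from zero [7]. For the open loop version of (3), Hough [10] proved convergence in finite dimension, together with rates on strongly convex sets that include $O(1/k)$ for cocoercive operators. Polytopes are treated by Harks [9]. For general sets, Juditsky and Nemirovski [11] obtained the order $N^{-1/2}$ for the weaker Minty gap, by passing to a dual problem. For *minimization* over strongly convex Euclidean sets, the optimal rate was recently found by Pokutta [17].

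We determine the optimal rate for variational inequalities. Suppose that $C$ is uniformly convex of power $r$ (strongly convex if $r=2$), that a ball inside $C$ is known, and that $F$ is monotone and Lipschitz continuous on $X$. Then the best gap that can be guaranteed with $N$ LPs has the following order, with no logarithmic factor.

| Space | Power of $C$ | Optimal order |
|---|---|---|
| Hilbert, infinite-dimensional | $r=2$ | $N^{-3}$ |
| $L^p[0,1]$, $1<p\le2$ | $r=2$ | $N^{-4+2/p}$ |
| $L^p[0,1]$, $2\le p<\infty$ | $r\ge p$ | $N^{-(r+1)(r+2)/(2r(r-1))}$ |

The upper bounds are proved in Theorem 1 and the lower bounds in Theorem 3. Only LPs are counted, and the optimal method evaluates $F$ outside $C$. If $F$ is available on $C$ only, a feasible descent method achieves $O(1/N)$ on every strongly convex set (Theorem 2).

The main device is to apply the descent argument of [19] in the *dual* space, where it can be accelerated. The acceleration pattern is that of Nemirovskii and Nesterov [14]. It was applied to variational inequalities in [3], for averaged iterates and a weak gap; our version keeps the last iterate on the graph of $F$, as (2) requires. The use of the squared gauge of $C$ as a regularizer comes from Abernethy et al. [1].

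We first fix the terminology.

*Definition 1.* The set $C$ is uniformly convex of power $r\ge2$ and radius $R$ if, for all $x,y\in C$ and $\lambda\in[0,1]$, it contains the ball with center $\lambda x+(1-\lambda)y$ and radius
$$\lambda(1-\lambda)\|x-y\|^r/(2R^{r-1}).$$

*Definition 2.* The space $X^*$ is $q$-convex, $2\le q<\infty$, if it has an equivalent norm whose $q$th power $h$ satisfies

$$h\Big(\frac{z+z'}2\Big)\le\frac{h(z)+h(z')}2-\frac12\|z-z'\|^q .\tag{4}$$

For $X=L^p$ one may take $q=\max\{2,p/(p-1)\}$ [2]. If $X$ contains a uniformly convex body, it is superreflexive, and $X^*$ is $q$-convex for some $q$ [16].

*Definition 3.* An LP-based method is given $X$, $F$, the constants of the problem and a ball contained in $C$. It obtains all further information on $C$ from LPs, chosen adaptively and possibly at random.

Throughout, we write
$$r'=\frac r{r-1},\qquad \nu=r'-1,\qquad \beta=r'\Big(1+\frac1q\Big)-1\in(0,2].$$

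Two standard lemmas will be needed; for the first, see also [12].

**LEMMA 1** *Let $C$ be uniformly convex of power $r$ and radius $R$. Then its diameter is at most $2R$ and, for nonzero $u,v\in X^*$ and $x\in C$,*

$$\langle v,y(v)-x\rangle\ge\frac{\|v\|\,\|y(v)-x\|^r}{2R^{r-1}},\qquad
\|y(u)-y(v)\|\le R\Big(\frac{2\|u-v\|}{\|u\|+\|v\|}\Big)^{\nu}.\tag{5}$$

**Proof:** Maximize $v$ over the ball of Definition 1 with $y=y(v)$, divide by $\lambda$ and let $\lambda\to0$. This gives the first inequality. The second follows by adding two copies of the first. The first also gives $\|y(v)-x\|\le2R$, so the width of $C$ in every direction is at most $2R$. ■

**LEMMA 2** (see [6, Chapter II])

(i) *If $F$ is monotone and continuous on a nonempty, bounded, closed and convex set $K$, and $\psi$ is convex and continuous, then some $x^*\in K$ satisfies $\langle F(x^*),y-x^*\rangle+\psi(y)-\psi(x^*)\ge0$ for all $y\in K$.*

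(ii) *A monotone, continuous and coercive operator from $X$ to $X^*$ is onto.*

## 2. Convergence analysis of the primal and dual descent steps

Let $K$ be a nonempty, closed and convex subset of $C$, and let $\psi$ be convex and continuous. For $v\in X^*$ and $y\in K$, set

$$f(v)=\max_{w\in K}\{\langle v,w\rangle-\psi(w)\},\qquad G(v,y)=f(v)+\psi(y)-\langle v,y\rangle\ge0 .\tag{6}$$

The function $x\mapsto G(-F(x),x)$ is a merit function that vanishes at the points $x^*$ of Lemma 2(i). It equals $\phi$ when $K=C$ and $\psi=0$. The following is a finite-step form of the descent condition of [19].

**LEMMA 3** *Let $x,y\in K$, $t\in(0,1]$, $x_+=x+t(y-x)$, $v=-F(x)$ and $v_+=-F(x_+)$. Then*

$$G(v_+,x_+)\le(1-t)\,[G(v,x)-G(v,y)]+G(v_+,y).\tag{7}$$

**Proof:** By convexity of $\psi$,
$$G(v_+,x_+)-G(v_+,y)\le(1-t)\,[\psi(x)-\psi(y)+\langle v_+,y-x\rangle].$$
By monotonicity, $\langle v_+,y-x\rangle\le\langle v,y-x\rangle$. ■

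For the rest of this section, $X^*$ is $q$-convex, $F$ is monotone and Lipschitz continuous on $X$, and $C$ is uniformly convex of power $r$ and radius $R$. We assume that $C$ contains the ball of radius $\varrho R$ about the origin. After rescaling, $L=R=1$, which divides the gap by $LR^2$. The letter $c$ denotes constants that depend only on $h$, $q$, $r$, $\varrho$ and the constants $\Lambda$, $A$ appearing in the lemmas.

Let $\gamma$ be the gauge of $C$. We have $\varrho\le1$ and
$$\varrho\|v\|\le\sigma(v)\le2\|v\|,\qquad\langle v,x\rangle\le\sigma(v)\gamma(x),\qquad\gamma(x)\le\|x\|/\varrho .$$
For $s\in(0,1]$ and $\theta\in[0,1)$, we use (6) with
$$K=(1-\theta)C,\qquad\psi=s\gamma^2/2 .$$
The maximum defining $f(v)$ is then attained at

$$f'(v)=\lambda(v)\,y(v),\qquad\lambda(v)=\min\{\sigma(v)/s,\,1-\theta\},\tag{8}$$

with $f'(0)=0$. Computing $f'(v)$ therefore takes one LP. The merit function for $\theta=0$ is

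$$\phi_s(x)=\max_{y\in C}\Big\{\langle F(x),x-y\rangle+\frac s2\big(\gamma(x)^2-\gamma(y)^2\big)\Big\}.$$

It is convex in $s$, and $\phi_0=\phi$. Since $\gamma(y)\le1$ on $C$, every $x\in C$ satisfies

$$\phi(x)\le\phi_s(x)+s(1-\gamma(x)),\qquad\phi_{s/2}(x)\le\tfrac12\big(\phi(x)+\phi_s(x)\big).\tag{9}$$

**LEMMA 4** *For all $u,v\in X^*$ and $y\in K$,*

$$G(v+u,f'(v))\le8s(\|u\|/s)^{r'},\tag{10}$$

$$G(v,y)\ge8s\big(\|y-f'(v)\|/16\big)^r,\tag{11}$$

$$G(v+u,y)\le3G(v,y)+24s(\|u\|/s)^{r'}.\tag{12}$$

**Proof:** Since $0\le\lambda\le1$ and $\nu\le1$, we have $|\lambda(v+u)-\lambda(v)|\le(2\|u\|/s)^\nu$ and $\lambda(v)\le(2\|v\|/s)^\nu$. Together with (5), this gives
$$\|f'(v+u)-f'(v)\|\le2(2\|u\|/s)^\nu+(4\|u\|/s)^\nu\le8(\|u\|/s)^\nu .$$
As $f(v+u)-f(v)\le\langle u,f'(v+u)\rangle$, it follows that
$$0\le G(v+u,y)\le G(v,y)+\langle u,f'(v)-y\rangle+8s(\|u\|/s)^{r'}.$$
The choice $y=f'(v)$ gives (10).

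Let $d=\|y-f'(v)\|$. Choosing $u$ with $\|u\|=s(d/16)^{r-1}$ and $\langle u,f'(v)-y\rangle=-\|u\|d$ gives (11). Finally, Young's inequality gives $\|u\|d\le16s(\|u\|/s)^{r'}+16s(d/16)^r$, and (12) follows from (11). ■

The next lemma describes the dual descent. The point $v=-F(x)$ now moves by convex combinations in $X^*$, while $x$ stays near a convex combination $\bar x$ of feasible points.

**LEMMA 5** *Let $x^*\in K$ and $v^*=-F(x^*)$ satisfy $G(v^*,x^*)=0$. Let $x^1\in K$ and $v^1=-F(x^1)$ satisfy*
$$G(v^1,x^1)\le\Lambda s,\qquad\|v^1-v^*\|\le\Lambda s .$$
*For every $\delta\in(0,1]$, at most $c\,\delta^{-1/\beta}$ LPs produce $x\in X$ and $\bar x\in K$ such that, with $v=-F(x)$,*

$$\|x-\bar x\|\le\delta,\qquad G(v,\bar x)\le\delta\,(s+\|v-v^1\|).\tag{13}$$

**Proof:** Fix the number $n$ of steps and put $H(z)=h((z-v^1)/s)$. To a triple $(x,\bar x,\eta)$ with $\eta>0$ we attach $v=-F(x)$ and

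$$\Phi=f(v)+\psi(\bar x)-\langle v,x\rangle+\max_{z\in X^*}\{\langle z,x-\bar x\rangle-\eta H(z)\}.\tag{14}$$

By (4), the maximizer $z$ is unique, and the expression in braces at any point $\zeta$ is below the maximum by at least $\eta(\|\zeta-z\|/s)^q$.

*One step.* Given $t\in(0,1)$, compute
$$y=f'\big((1-t)v+tz\big),\qquad\bar x_+=(1-t)\bar x+ty,\qquad\eta_+=(1-t)\eta .$$
Then choose $x_+\in X$ so that the point $\zeta$ defined by

$$v_+=-F(x_+)=(1-t)v+t\zeta\tag{15}$$

attains the maximum in (14) for $(x_+,\bar x_+,\eta_+)$ to within $\eta_+/n$.

This choice involves no LP, and it is always possible. Indeed, the exact maximizer $Z(x_+)$ is a monotone and continuous function of $x_+$, by (4). It is also coercive, because it is the derivative of a convex function that grows like $\|x_+\|^{q/(q-1)}$. By Lemma 2(ii), the equation

$$F(x_+)+tZ(x_+)+(1-t)v=0\tag{16}$$

has a solution, and for that solution $\zeta=Z(x_+)$.

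Let $d=\|\zeta-z\|/s$. The choice of $x_+$ gives
$$\Phi_+\le f(v_+)+\big[\psi(\bar x_+)-\langle\zeta,\bar x_+\rangle\big]+\langle\zeta-v_+,x_+\rangle-\eta_+H(\zeta)+\eta_+/n .$$
We bound the first three terms by using, respectively, (10), the convexity of $\psi$, and the monotonicity of $F$:
$$\begin{aligned}
f(v_+)&\le\langle v_+,y\rangle-\psi(y)+8s(td)^{r'}\\
&\le(1-t)f(v)+t\,[\langle\zeta,y\rangle-\psi(y)]+8s(td)^{r'},\\
\psi(\bar x_+)-\langle\zeta,\bar x_+\rangle&\le(1-t)\,[\psi(\bar x)-\langle\zeta,\bar x\rangle]-t\,[\langle\zeta,y\rangle-\psi(y)],\\
\langle\zeta-v_+,x_+\rangle&=(1-t)\langle\zeta-v,x_+\rangle\le(1-t)\langle\zeta-v,x\rangle .
\end{aligned}$$
The last line uses $v_+-v=t(\zeta-v)$. Adding these bounds yields

$$\Phi_+\le(1-t)(\Phi-\eta d^q)+8s(td)^{r'}+\eta_+/n .\tag{17}$$

*The stepsizes.* Start from $\bar x^1=x^1$ and perform steps $k=1,\dots,n$ with
$$t_k=\frac2{k+2},\qquad\eta_k=\frac{96\,s\,n^{2-\beta}}{k(k+1)} .$$
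Then $\eta_{k+1}=(1-t_k)\eta_k$ and $\eta_1\ge s$. Since $k+2\le3n$, we also have $8st_k^{r'}/\eta_{k+1}\le n^{r'/q-1}$.

The quantity $n^{r'/q-1}d^{r'}-d^q$ is nonpositive if $d\ge n^{-1/q}$, and at most $1/n$ otherwise. Hence, by (17), the ratio $\Phi/\eta$ increases by at most $2/n$ per step. Initially $\Phi=G(v^1,x^1)$, so $\Phi\le(\Lambda+2)\eta$ at every step.

*The conclusion.* Because $G(v^*,x^*)=0$,
$$f(v)+\psi(\bar x)-\langle v,x\rangle+\langle v^*,x-\bar x\rangle=G(v,x^*)+G(v^*,\bar x)+\langle F(x)-F(x^*),x-x^*\rangle\ge0 .$$
Insert $z=v^*+u$ in (14), where $\|u\|=s$ and $\langle u,x-\bar x\rangle=s\|x-\bar x\|$. At every step we obtain

$$s\|x-\bar x\|\le\Phi+\eta H(v^*+u)\le c\,\eta .\tag{18}$$

Inserting $z=v^1$ instead gives $G(v,\bar x)\le\Phi+\|v-v^1\|\,\|x-\bar x\|$. Since $\eta_{n+1}\le96sn^{-\beta}$, the bounds (13) hold for a suitable $n\le c\,\delta^{-1/\beta}$. ■

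We now give two ways to reduce $\phi_s$. The first applies at a point that lies well inside $C$.

**LEMMA 6** *Let $\theta>0$, let $x^1\in C$ and put $m=1-\gamma(x^1)$. Assume that $m\ge2\theta$ and $\phi(x^1)\le4sm$. Then $c\,\theta^{-1/\beta}$ LPs produce $x\in C$ with $\phi_s(x)\le28s\theta$.*

**Proof:** Take $K=(1-\theta)C$, which contains $x^1$, and let $v^1=-F(x^1)$. We claim that, for all $x\in C$ and $\bar x\in K$, the point $v=-F(x)$ satisfies

$$\sigma(v)\le8s+\big(2G(v,\bar x)+\|v\|\,\|x-\bar x\|\big)/\theta .\tag{19}$$

We may assume $\sigma(v)\ge2s$, so that $\lambda(v)=1-\theta$. The number $g=(1-\theta)\sigma(v)-\langle v,\bar x\rangle$ is at least $2s(1-\theta-\gamma(\bar x))$. Therefore
$$G(v,\bar x)=g-\frac s2\big((1-\theta)^2-\gamma(\bar x)^2\big)\ge\frac g2 .$$
Monotonicity gives $\langle v,x-x^1\rangle\le\langle v^1,x-x^1\rangle\le\phi(x^1)\le4sm$. Thus
$$(m-\theta)\sigma(v)\le(1-\theta)\sigma(v)-\langle v,x^1\rangle\le g+\|v\|\,\|x-\bar x\|+4sm .$$
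As $m-\theta\ge m/2\ge\theta$, this proves (19).

Let $x^*\in K$ be given by Lemma 2(i). Applying (19) with $x=\bar x=x^*$ gives $\sigma(v^*)\le8s$. From $m\sigma(v^1)\le\phi(x^1)$ we get $\sigma(v^1)\le4s$. Moreover $G(v^1,x^1)\le\phi(x^1)+s/2\le5s$. So Lemma 5 applies with $\Lambda=12/\varrho$, and we take $\delta=\varrho\theta/6$.

The resulting point $x$ lies in $C$, because $\gamma(x)\le1-\theta+\delta/\varrho\le1$. Substituting (13) in (19) gives $\sigma(v)\le10s+\sigma(v)/2$, that is, $\sigma(v)\le20s$. Replacing $K$ by $C$ increases $f(v)$ by at most $\theta\sigma(v)$. Hence
$$\phi_s(x)\le G(v,\bar x)+\theta\sigma(v)+\delta\|v\|+s\delta/\varrho\le\Big(\frac{25}6+20+\frac{20}6+\frac16\Big)s\theta\le28s\theta .\qquad■$$

The second way applies when $\phi_s$ is already small.

**LEMMA 7** *Let $x^1\in C$.*

(i) *If $r=2$, then $c/s$ LPs produce $x\in C$ with $\phi_s(x)\le\phi_s(x^1)/16$.*

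(ii) *If $\phi_s(x^1)\le As^{r+1}$ with $A\ge1$, then $c\,s^{-r/\beta}$ LPs produce $\bar x\in C$ with $\phi_s(\bar x)\le s^{r+1}$.*

**Proof:** We take $K=C$.

(i) Let $t=s/32$. Given $x$ and $v=-F(x)$, put
$$w=f'(v),\qquad y=f'\big(-F(x+t(w-x))\big),\qquad x_+=x+t(y-x).$$
With $d=\|y-w\|$, inequalities (11) and (10) give
$$G(v,y)\ge sd^2/32,\qquad G(v_+,y)\le8t^2d^2/s=sd^2/128 .$$
By Lemma 3, $\phi_s(x_+)\le(1-t)\phi_s(x)$. Repeat this step $\lceil96/s\rceil$ times.

(ii) Let $x^*$ be given by Lemma 2(i). By (11), $x^*=f'(v^*)$. By monotonicity, $\phi_s(w)\ge G(v^*,w)$ for all $w\in C$. Using (11) again,

$$\|w-x^*\|\le16\,(\phi_s(w)/s)^{1/r}.\tag{20}$$

Therefore Lemma 5 applies with $\Lambda=16A$. Take $\delta=\kappa s^r$ with $\kappa\le1$, and write $\phi_s(\bar x)=Es^{r+1}$.

By (20) at $\bar x$ and $x^1$, we have $\|v-v^1\|\le\|x-x^1\|\le cs(1+E^{1/r})$. Also $\|F(\bar x)-F(x)\|\le\delta$, and $s(\delta/s)^{r'}=\kappa^{r'}s^{r+1}$. So (12) and (13) give
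$$E\le c\kappa(1+E^{1/r}),$$
where $c$ does not depend on $\kappa$. For $\kappa<1/(2c)$, this forces $E\le1$. ■

We can now state the main convergence result, in the original scaling.

**THEOREM 1** *Let $X^*$ be $q$-convex, and let $F$ be monotone and $L$-Lipschitz continuous on $X$. Let $C$ be uniformly convex of power $r$ and radius $R$, and let it contain a known ball of radius $\varrho R$. For every $N\ge1$, a deterministic method using at most $N$ LPs returns a point $x\in C$ with the following properties, where $c$ depends only on $X$, $q$, $r$ and $\varrho$.*

(i) *If $r=2$, then $\phi(x)\le cLR^2N^{-2-2/q}$.*

(ii) *If $r>2$, then $\phi(x)\le cLR^2N^{-\beta(1+1/r)}$.*

(iii) *If $r=2$ and $X$ is a Hilbert space, the gap $\epsilon LR^2$, $0<\epsilon<1/2$, is reached with $O(\epsilon^{-1/3})$ LPs and $O(\epsilon^{-1}\log(1/\epsilon))$ evaluations of $F$.*

**Proof:** (i) and (ii). Let $a=\beta+1$ if $r=2$, and $a=r+1$ otherwise. Fix an integer $J\ge0$ and put
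$$\tau=2^{-J},\qquad s_j=2^{-j},\qquad e_j=32\max\{s_j,\tau\}^a .$$
We construct points $x_j\in C$ with $\phi_{s_j}(x_j)\le e_j$. By (10) with $s=1$ and $\theta=0$, we can take $x_0=f'(-F(0))$. At stage $j$, compute $\phi(x_j)$ with one LP and distinguish three cases.

*Case 1: $\phi(x_j)>2e_j$.* By (9), the number $m=1-\gamma(x_j)$ satisfies
$$s_jm>e_j,\qquad\phi(x_j)\le2s_jm=4s_{j+1}m .$$
Apply Lemma 6 with $s=s_{j+1}$ and $\theta=e_{j+1}/(28s_{j+1})$, which is less than $m/14$. The value of $m$ need not be known. This yields $x_{j+1}$ with at most $c(s_j/e_j)^{1/\beta}$ LPs.

*Case 2: $\phi(x_j)\le2e_j$ and $j<J$.* By (9),
$$\phi_{s_{j+1}}(x_j)\le2e_j=2^{a+1}e_{j+1}.$$
If $r=2$, then $a\le3$ and we apply Lemma 7(i). Otherwise we apply Lemma 7(ii). Either way, we obtain $x_{j+1}$ with at most $c\,s_j^{-(a-1)/\beta}$ LPs, which is again at most $c(s_j/e_j)^{1/\beta}$.

*Case 3: $\phi(x_j)\le2e_j$ and $j\ge J$.* Stop and return $x_j$. Its gap is at most $64\tau^a$.

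Case 1 requires $s_j>e_j\ge32\tau^a$, so the process stops. The ratio $s_j/e_j$ increases geometrically up to $j=J$ and decreases geometrically afterwards. The total number of LPs is therefore at most $c\,\tau^{-(a-1)/\beta}$.

Choose the largest $J$ allowed by the budget $N$. The gap is then at most $cN^{-\beta a/(a-1)}$, which gives the two stated exponents. If even $J=0$ exceeds the budget, return $y(-F(0))$, or the origin if $F(0)=0$; its gap is at most $4$.

(iii) Take $h(z)=2\|z\|^2$, so that $\beta=2$, and choose $\tau$ with $64\tau^3\le\epsilon<512\tau^3$. Only the choice of $x_+$ in Lemma 5 takes more than a bounded number of evaluations of $F$ per LP.

Let $T(x_+)$ be the left-hand side of (16) at step $k$. Here
$$Z(x_+)=v^1+s^2(x_+-\bar x_+)/(4\eta_+).$$
So $T$ is strongly monotone with modulus $\mu_k=s(k+1)/192$, and has Lipschitz constant $1+\mu_k$. The requirement on $x_+$ is met as soon as $\|T(x_+)\|\le t_ks/\sqrt{2n}$.

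By (18) the iterates are bounded, so $\|T(x^k)\|\le cn^2$. The extragradient method halves the distance to the zero of $T$ in $O(1+1/\mu_k)$ evaluations [18]. Since $n$ and $1/s$ are $O(1/\epsilon)$, one application of Lemma 5 takes
$$O\big((n+s^{-1}\log 2n)\log(1/\epsilon)\big)$$
evaluations. The lemma is applied only in Case 1, where $s_j\ge\epsilon/16$ and $n\le c(s_j/\epsilon)^{1/2}$. The terms $s^{-1}\log2n$ therefore sum to $O(1/\epsilon)$, and the terms $n$ sum to $O(\epsilon^{-1/3})$. ■

## 3. Feasible methods and optimality of the rates

This section first treats operators that are available on $C$ only. It then shows that Theorem 1 cannot be improved in the cases listed in the introduction.

### 3.1. A feasible descent method

Consider the following modification of (3):

$$\begin{aligned}
t_k&=\min\{1/2,\ \|F(x^k)\|/(4LR)\},\\
\hat x^k&=x^k+t_k\big(y(-F(x^k))-x^k\big),\\
x^{k+1}&=x^k+t_k\big(y(-F(\hat x^k))-x^k\big).
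\end{aligned}\tag{21}$$

It starts from $x^0=y(-F(x))$ for an arbitrary $x\in C$, and stops if it meets a zero of $F$.

The predictor step is in the spirit of the extragradient method [13] and of anticipatory fictitious play [4]. When an interior ball is known, combining [1] with dual extrapolation [15] gives the order $1/k$ for the Minty gap of an averaged point. The result below concerns the gap (2) at every iterate, and needs no interior point.

**THEOREM 2** *Let $C$ be strongly convex with radius $R$ and diameter $D$, and let $F$ be monotone and $L$-Lipschitz continuous on $C$.*

(i) *The iterates (21) satisfy $\phi(x^{k+1})\le(1-t_k)\phi(x^k)$ and $\phi(x^k)\le4LRD/(k+2)$.*

(ii) *If $F(x^*)\ne0$ at a solution $x^*$, then $x^k$ converges geometrically to $x^*$.*

**Proof:** (i) Apply Lemma 3 with $K=C$ and $\psi=0$. Write
$$v=-F(x^k),\qquad\hat v=-F(\hat x^k),\qquad y=y(\hat v),\qquad d=\|y-y(v)\|.$$
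Then $\|\hat v\|\ge\|v\|-2LRt_k\ge\|v\|/2$ and $\|v_+-\hat v\|\le Lt_kd$. By (5), $G(v,y)\ge\|v\|d^2/(2R)$, and
$$G(v_+,y)\le\max_{\ell\ge0}\Big\{Lt_kd\,\ell-\frac{\|\hat v\|\ell^2}{2R}\Big\}\le\frac{RL^2t_k^2d^2}{\|v\|}\le\frac{\|v\|d^2}{16R}.$$
Since $1-t_k\ge1/2$, the first claim follows from (7).

We have $\phi(x^0)\le LD^2\le2LRD$ and $\phi(x^k)\le D\|F(x^k)\|$. Hence $t_k\ge\phi(x^k)/(4LRD)$, and $1/\phi(x^k)$ increases by at least $1/(4LRD)$ at each step. This gives the second claim.

(ii) By monotonicity and (5), $\phi(x)\ge\|F(x^*)\|\,\|x-x^*\|^2/(2R)$ on $C$. Thus $x^k\to x^*$, the stepsizes have a positive limit, and (i) gives the geometric rate. ■

**Remark.** The predictor step cannot be dropped. Let $C$ be the unit disc and let $F$ be the rotation by a right angle, so that $\phi(x)=\|x\|$. Iteration (3) gives
$$\|x^{k+1}\|^2=(1-t_k)^2\|x^k\|^2+t_k^2\ge\frac{\|x^k\|^2}{1+\|x^k\|^2}.$$
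If $\|x^0\|=1$, then $\phi(x^k)\ge(k+1)^{-1/2}$ for every choice of stepsizes.

**Remark.** The order $1/N$ is optimal for methods that stay in the convex hull of the origin and their LP solutions, and whose LP costs are linear combinations of such points and of the values of $F$ there.

To see this, let $C$ be the unit ball of $\ell_2$ and let $F(x)_i=x_i-x_{i-1}$ for $i\ge1$, where $x_0$ stands for the constant $b=(N+1)^{-1/2}$. This operator is monotone and $2$-Lipschitz. After $N$ LPs, every available point $x$ is supported on the first $N$ coordinates. Then $\sum_{i\le N+1}F(x)_i=-b$ and $\langle F(x),x\rangle=(\|F(x)\|^2-b^2)/2$. Therefore
$$\phi(x)=\langle F(x),x\rangle+\|F(x)\|\ge\frac1{2(N+1)}.$$

### 3.2. A lower bound for all LP-based methods

Put
$$\alpha=\beta\Big(1+\frac1r\Big)+\frac12-\frac1q .$$
This equals the exponent of Theorem 1 whenever $r=2$ or $q=2$.

**THEOREM 3** *Let $2\le q<\infty$ and $p=q/(q-1)$. Assume that $X$ contains a uniformly convex body of power $r$, and uniformly complemented copies of the spaces $\ell_p^m$, $m\ge1$. Then there are $c,\varrho>0$ with the following property.*

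*For all $N,L,R$, there is an affine monotone $L$-Lipschitz operator $F$ such that, for every LP-based method using $N$ LPs, the event*
$$x\in C\quad\text{and}\quad\phi(x)\le cLR^2N^{-\alpha}$$
*has probability less than $2/3$ on some set $C$. Here $x$ is the output, and $C$ is uniformly convex of power $r$ and radius $R$ and contains the ball of radius $\varrho R$ about the origin.*

The proof hides coordinates in a smoothed maximum with decreasing offsets, as in the lower bounds for convex minimization in [5, 8]. Here the smoothed maximum is part of a support function.

If a uniformly convex body has the origin in its interior, its intersection with its negative is again uniformly convex of the same power. After an equivalent renorming, we may thus assume that the unit ball $B$ of $X$ is uniformly convex of power $r$. The hard sets will be unions of balls.

**LEMMA 8** *Let $T$ be a compact convex subset of a finite-dimensional space, let $z:T\to X$ be affine, and let $\omega:T\to[0,c_0]$ be continuous. Assume that, for all $\xi,\xi'\in T$ and $\lambda\in[0,1]$,*
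$$\omega(\lambda\xi+(1-\lambda)\xi')\ge\lambda\omega(\xi)+(1-\lambda)\omega(\xi')+\frac{\lambda(1-\lambda)}{c_0}\Big(\|z(\xi)-z(\xi')\|+|\omega(\xi)-\omega(\xi')|\Big)^r.$$
*Then $\bigcup_{\xi\in T}(z(\xi)+\omega(\xi)B)$ is closed and uniformly convex of power $r$, with a radius that depends only on $c_0$, $r$ and $X$.*

**Proof:** The union is closed because $T$ is compact. Take two of its points $x=z+\omega u$ and $x'=z'+\omega'u'$, with $u,u'\in B$ and $\omega\le\omega'$. Denote convex combinations with weights $\lambda,1-\lambda$ by a bar.

If $\omega>0$, then $\bar x-\bar z=\bar\omega(\ell u+(1-\ell)u')$ with $\ell=\lambda\omega/\bar\omega$, and $\bar\omega\ell(1-\ell)\ge\lambda(1-\lambda)\omega$. The uniform convexity of $B$ gives a constant $c_1>0$ such that
$$\|\bar x-\bar z\|\le\bar\omega-c_1\lambda(1-\lambda)\,\omega\|u-u'\|^r .$$
This also holds when $\omega=0$. Hence the union contains the ball about $\bar x$ of radius
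$$\lambda(1-\lambda)\Big[c_0^{-1}\big(\|z-z'\|+|\omega-\omega'|\big)^r+c_1c_0^{1-r}\big(\omega\|u-u'\|\big)^r\Big].$$
It remains to note that $\|x-x'\|\le\|z-z'\|+|\omega-\omega'|+\omega\|u-u'\|$. ■

**Proof of Theorem 3:** By scaling and translation, it suffices to build instances whose constants $L$, $R$, $\varrho$ do not depend on $N$ and whose interior ball is known. We may assume that $N$ is large.

*The operator.* By Khintchine's inequality, $\ell_2^m$ is uniformly complemented in $\ell_p^{2^m}$. Give $E=\ell_p^m\oplus\ell_2^m$ the sum norm. There are then operators $P:X\to E$ and $Q:E\to X$ with
$$PQ=I,\qquad\|Q\|\le1,\qquad\|P\|\le M/2,$$
where $M\ge2$ does not depend on $m$. Write $Px=(x',x'')$ and define
$$\langle F(x),y\rangle=\langle x'',y'\rangle-\langle x',y''\rangle .$$
This operator is skew, hence monotone. Since $p\le2$, its norm is at most $M^2$.

*The sets.* Put
$$\delta=N^{-1/q},\qquad\mu=\frac\delta{24MN},\qquad\kappa=\mu^\nu,\qquad\eta=\frac{\kappa\delta}{4M}.$$
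Then $\kappa\mu=\kappa^r$, and $\eta$ is of order $N^{-\beta}$.

Let $m=1+Nm_0$ with $m_0\ge10N^2\mu^{-q}$. Split the unit vectors of $\mathbb R^m$ into one vector $g_0$ and $N$ blocks of size $m_0$. Draw $g_j$ uniformly from block $j$, independently for $j=1,\dots,N$, and set $g_{N+1}=0$.

For $1\le k\le N+1$, let $T_k$ consist of the triples $(\pi,b,a)$ in which $\pi$ is a probability vector supported on $\{1,\dots,k\}$, $b\in\mathbb R^m$ has $\|b\|_2\le1$, and $a\in[0,1]$. Let $C_k$ be the union over $T_k$ of the balls with center and radius
$$\begin{aligned}
z&=Q\Big(\kappa\sum_j\pi_jg_j-ag_0,\ \ \eta^{1/r}b\Big),\\
\omega&=\kappa\mu\Big(5\sum_j(N+1-j)\pi_j+1-\|\pi\|_p^2\Big)+\eta(1-\|b\|_2^2)+\frac{a(1-a)}M .
\end{aligned}$$

We check the hypothesis of Lemma 8. The function $\|\cdot\|_p^2$ is strongly convex with modulus $2(p-1)$ [2]. So the concavity excess of $\omega$ is at least $\lambda(1-\lambda)$ times
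$$(p-1)\kappa^r\|\Delta\pi\|_p^2+\eta\|\Delta b\|_2^2+|\Delta a|^2/M .$$
Since $5\mu N^{1+1/q}\le1$, Hölder's inequality gives
$$\|\Delta z\|+|\Delta\omega|\le4\big(\kappa\|\Delta\pi\|_p+\eta^{1/r}\|\Delta b\|_2+|\Delta a|\big).$$
The three increments are at most $2$ and $r\ge2$, so the hypothesis holds with $c_0$ independent of $N$. Thus all $C_k$ are uniformly convex of power $r$, with a common radius. For large $N$ we have $\kappa\le1/(8M)$, and they all contain the ball of radius $1/(8M)$ about the known point $Q(-g_0/2,0)$.

*The method cannot distinguish $C_N$ from $C_{N+1}$.* Let $\|v\|=1$ and write $Q^*v=(v',v'')$, so that $\|v'\|_q\le1$. The support function of $C_k$ at $v$ is the maximum of $\langle v,z\rangle+\omega$ over $T_k$. Suppose that

$$|\langle v',g_j\rangle|\le\mu\qquad\text{for all }j\ge k.\tag{22}$$

Given $\pi$, move its total mass $\ell$ on the indices $j>k$ to the index $k$. The terms of $\langle v,z\rangle+\omega$ that are linear in $\pi$ increase by at least $3\kappa\mu\ell$, while $\kappa\mu\|\pi\|_p^2$ increases by at most $2\kappa\mu\ell$. So the nested sets $C_k\subset\dots\subset C_{N+1}$ have the same support function at $v$. Since LP solutions are unique, they also have the same solution $y(v)$.

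Now run the method, answering its $k$th LP from the set $C_k$. Its $k$th cost vector, normalized to have norm one, is independent of $g_k,\dots,g_N$. At most $\mu^{-q}$ coordinates of $v'$ exceed $\mu$ in absolute value. Hence (22) holds for all $k\le N$ with probability at least
$$1-N^2\mu^{-q}/m_0\ge9/10 .$$
On this event, by induction on $k$, the run coincides with the runs on $C_N$ and on $C_{N+1}$ that use the same random seed.

*No output is good for both sets.* Let $u=g_0-\delta\sum_{j=1}^Ng_j$ and $w=P^*(u,0)$. Then $\|w\|\le M$ and $\|u\|_2\le2\delta\sqrt N$. On $T_N$,
$$\langle w,z\rangle+\|w\|\,\omega\le-\kappa\delta-a+M(6N\kappa\mu+\eta)+a=-\kappa\delta/2 .$$
So every $x\in C_N$ satisfies $\langle u,x'\rangle\le-\kappa\delta/2$, and hence $\|x'\|_2\ge\kappa/(4\sqrt N)$.

On the other hand, $C_{N+1}$ contains the point $y=Q(0,\eta^{1/r}x'/\|x'\|_2)$, obtained by concentrating $\pi$ on $N+1$ and taking $a=0$. The gap of $x$ with respect to $C_{N+1}$ is therefore at least
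$$\langle F(x),x-y\rangle=\eta^{1/r}\|x'\|_2\ge\frac{\eta^{1/r}\kappa}{4\sqrt N}=\frac{M\eta^{1+1/r}}{\delta\sqrt N}>cN^{-\alpha},$$
for a suitable $c>0$.

A method that succeeded with probability $2/3$ on every instance would succeed on both $C_N$ and $C_{N+1}$, with the same seed, with probability at least $1/3$. We have shown that this probability is at most $1/10$. ■The space $L^p[0,1]$ contains complemented copies of $\ell_p$ and of $\ell_2$, and its unit ball is uniformly convex of every power $r\ge\max\{2,p\}$. Combining Theorems 1 and 3 gives the results announced in the introduction.

**COROLLARY 1** *Fix $X$, $r$ and a sufficiently small $\varrho>0$, and consider the problems of Theorem 1. The smallest gap that an LP-based method can guarantee with $N$ LPs, either deterministically or with probability $2/3$, is within constant factors of $LR^2N^{-\alpha}$, where:*

(i) *$\alpha=4-2/p$, if $X=L^p[0,1]$, $1<p\le2$ and $r=2$;*

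(ii) *$\alpha=\dfrac{(r+1)(r+2)}{2r(r-1)}$, if $X=L^p[0,1]$ and $2\le p\le r$, or if $X$ is an infinite-dimensional Hilbert space and $r\ge2$.*

*In particular, $\alpha=3$ for strongly convex sets in an infinite-dimensional Hilbert space.*

**Remark.** When both $r>2$ and $q>2$, the exponents of Theorems 1 and 3 differ by $1/2-1/q$. We do not know the optimal rate in that case.

### 3.3. A comparison with optimization problems

For a smooth and strongly convex objective on a strongly convex Euclidean set, the optimal objective error after $N$ LPs has order $N^{-4}$ [17]. Corollary 1 shows that, for the gap of a general monotone operator, the exponent is smaller by exactly one. The operator in Theorem 3 is affine with a skew linear part, so no differentiability assumption on $F$ improves this exponent. The same lower bound holds for the Minty gap $\max_{y\in C}\langle F(y),x-y\rangle$, which coincides with (2) for such operators.
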